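# Emergence and Size of the Core in Communities with Unequal Engagement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online communities are often organized around a handful of core agents. The model of Su and Marbach describes such a community once a core agent has been appointed. We study a version with no appointed core, in which every agent is selfish, relays content over any number of hops, and pays a linear cost for its following rates. For large communities whose interests and engagement levels are bounded away from zero, we prove that a constant-factor gap in engagement forces a core-periphery structure in every pure Nash equilibrium. If engagement has a power-law tail of index $\gamma$, the size of the core is bounded in probability. If agents also have common interests, then with probability tending to one the equilibrium cores are exactly the nonempty sets of agents with more than a quarter of the highest engagement. The largest core size then converges to a geometric law with mean $4^\gamma$.

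## 1 Introduction

In a core-periphery community, a few agents collect content from the others, and the others obtain that content by following the few. The core is very small: Su and Marbach [1] report, from experimental studies, a typical size of one to six agents. Their model takes this as given. One agent has its own objective and its own rate budget, and it alone can relay content. This leaves three questions open. Why does a core form? Which agents belong to it? Why does it stay small as the community grows?

In this paper we answer these questions in a model that keeps the following rates, delays and heterogeneous interests of [1], but assigns no roles and replaces rate budgets by a linear cost. Agents differ in their interests and in their *engagement*, which is the value they place on content relative to their time. For large communities with interests and engagement levels bounded away from zero, we obtain three results.

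First, in every pure Nash equilibrium, each agent whose engagement is a fixed factor below the maximum follows exactly one agent, and that agent is highly engaged. The factor does not depend on the size of the community. Second, when the highly engaged agents are few, the collection of content obeys a quarter rule: with few exceptions, an agent collects an author's content only if it values that content about a quarter as much as anyone else does, or more. The constant $1/4$ is sharp. Third, power-law engagement gives a core of bounded size, and for common interests we identify all possible cores.

We also give an example, in which some interests are zero, where a core makes every agent worse off. All proofs are in the appendices.

## 2 Related Work

The game-theoretic study of network structure goes back to Jackson and Wolinsky [2] and Bala and Goyal [3]. In their models the star is one of several stable networks. Hojman and Szeidl [4] give conditions under which it is the only nonempty equilibrium, and Bloch and Dutta [5] obtain stars when agents choose link strengths. These two results concern identical agents and links that carry benefits in both directions. With decay and pair-dependent heterogeneity, Billand, Bravard and Sarangi [6] show that any network can be an equilibrium of the two-way model.

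A second line of work explains cores through the acquisition of information. Galeotti and Goyal [7] derive a "law of the few" for strict equilibria. Kinateder and Merlino [8] study heterogeneous agents who provide a local public good, and they are the closest precedent for the idea that high valuations select the core. Herskovic and Ramos [9] obtain hierarchical strict equilibria when agents observe each other's signals. In the baseline versions of these models, a link gives access to what a neighbor acquires itself. In our setting there are $n$ distinct streams of content, each of which may travel along a long directed path.

Two recent papers characterize the equilibria of games in which agents maximize a weighted count of walks. Arieli et al. [10] prove that every equilibrium of an undirected game is a core-periphery network, with a core that can range from empty to the whole population. Balaji, Wankhede and Tallapragada [11] treat weighted directed links under budgets. Benefits in these games add up over all walks. For content only the fastest path counts, so links are substitutes.

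Directed games with substitutable links have been studied by Laoutaris et al. [12] and by Hegde, Massoulié and Viennot [13], and with following rates by Jiang et al. [14]. These papers focus on existence, efficiency and dynamics. Su and Marbach [1] describe the structure of the network, but for a designated core and at most two hops.

In summary, we know of no earlier result that derives a core in every equilibrium with one-way, multi-hop flow, chosen rates and heterogeneous interests, or that determines the limiting size of that core. Our proofs use two familiar ideas: comparing an agent with a better-informed agent that it could link to, as in [4], and the square-root relation between traffic and capacity [15].

## 3 Community Model

**Agents.** A community is a set $C$ of $n$ agents, each of whom produces content. Agent $y$ is interested in an item of agent $z\ne y$ with probability $p(z|y)$. In [1] this probability is a function of distance in a topic space. We need no such structure.

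**Following rates.** Agent $y$ chooses a rate $\mu(x|y)\ge0$ for every $x\ne y$. If this rate is positive, then $y$ *follows* $x$, and the network contains a link $y\to x$ of length $1/\mu(x|y)$.

**Delays.** Every agent passes on the content that it receives. The delay $d(z|y)$ with which $y$ receives the content of $z$ is the length of a shortest directed path from $y$ to $z$. It is infinite if there is no path. On paths with one or two links, this is the delay used in [1].

## 4 Utility of Agents

As in [1], content loses value exponentially with its delay. The utility of agent $y$ is

$$U(y)=\sum_{z\ne y}w(z|y)\,e^{-d(z|y)}-\sum_{x\ne y}\mu(x|y),\qquad w(z|y)=a_y\,p(z|y).$$

We call $w(z|y)$ a *weight* and $a_y$ the *engagement* of $y$. If items are produced at rate $r_p$, the delay sensitivity is $\alpha$, and $y$ values an interesting item at $v_y$ and pays $\kappa_y$ per unit of rate, then a change of units gives this form with $a_y=r_pv_y/(\alpha\kappa_y)$.

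Apart from the absence of roles, the utility differs from that of [1] in two ways. Attention has a constant opportunity cost, which replaces the rate budget and the outside platforms. Also, each item is counted once, on first arrival, and has no processing cost.

We write

$$a^*=\max_y a_y,\qquad w^*(z)=\max_{y\ne z}w(z|y).$$

## 5 Agents' Decisions and Interactions

### 5.1 Nash Equilibrium

Each agent chooses its own rates so as to maximize its own utility. No agent is rewarded for having followers.

**Definition 1.** A rate allocation is a *Nash equilibrium* if no agent $y$ can increase $U(y)$ by changing the vector $(\mu(x|y))_{x\ne y}$.

Thus all equilibria in this paper are pure. Except in Section 6.4, we make the following assumption.

**Assumption 1.** There is a constant $p_0\in(0,1]$ such that $p_0\le p(z|y)\le1$ and $a_y\ge1/p_0$ for all $y\ne z$, and $n-1\ge10^6/p_0$.

We say that interests are *common* if $p_0=1$.

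### 5.2 Existence of a Nash Equilibrium

**Proposition 1.** *For every $p_0>1/4$ there is a constant $L$ such that, under Assumption 1, a Nash equilibrium exists whenever $n\ge L$ and $a^*\ge L$.*

In [1], an author is worth following only if $p(z|y)>1/e$. Communities in which all authors pass this test have $p_0>1/4$.

## 6 Structural Properties of Equilibrium Communities

### 6.1 Condition for a Core to Emerge

Call $y$ a *periphery agent* if

$$a_y\le \frac{p_0^3}{1000}\,a^*.$$

Call all other agents *candidates*, and let $m$ be their number. These definitions involve only the parameters of the game.

**Theorem 1.** *Under Assumption 1, the following holds in every Nash equilibrium. Each periphery agent follows exactly one agent, and that agent is a candidate. Each periphery agent is also followed by at least one candidate.*

The candidates therefore collect the content of the whole periphery, and there are no links within the periphery. A constant-factor advantage of a single agent is enough to produce this structure, however large the community is.

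If engagement levels are independent draws from any fixed distribution with unbounded support, then $a^*\to\infty$, and the law of large numbers gives $m/n\to0$ almost surely. Theorem 1 then applies to almost all agents.

### 6.2 Which Agents Can Be Core Agents

Not every candidate can act as a core agent.

**Theorem 2.** *Let $0<\varepsilon<1$. Under Assumption 1, every Nash equilibrium has the following properties.*

*(a) With at most $80m^2/(\varepsilon^2\sqrt{p_0})$ exceptions, each link $x\to z$ that starts at a candidate ends at a periphery agent, is needed by $x$ only for the content of $z$, and satisfies*

$$w(z|x)>\tfrac{1-\varepsilon}{4}\,w^*(z).$$

*(b) If $n-1>192/(\varepsilon^2p_0^4)$, an agent with $a_x\le\frac{1-\varepsilon}{4}p_0^2a^*$ is followed by at most one periphery agent.*

*(c) An agent with $a_x\le\frac{1-\varepsilon}{4}p_0a^*$ follows at most $1+16\varepsilon^{-2}\ln\big(192n/(p_0\varepsilon^2)\big)$ agents.*

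The factor four has a simple source. An agent with a large weight $w$ on an author follows that author at rate about $\sqrt w$. A second agent with weight $w'$ loses about $w'/\sqrt w$ by relying on the first. It loses about $2\sqrt{w'}$, in delay and attention, by following the author itself. The two losses are equal at $w'=4w$.

The next result shows that the threshold is sharp.

**Theorem 3.** *For all $\varepsilon>0$ and $p_0$ there is a constant $L$ with the following property. Let Assumption 1 hold, with $n\ge L$ and $a^*\ge L$. Let $h\in H\subseteq C$, and divide $C\setminus H$ into disjoint sets $B_x$, $x\in H$, with $L\le|B_x|\le n/L$ for $x\ne h$. Suppose that*

$$w(z|x)\ge\tfrac{1+\varepsilon}{4}\,w^*(z)$$

*whenever $z\in B_x$, and whenever $x=h\ne z$. Then there is a Nash equilibrium with exactly these links: each $x\in H$ follows the agents in $B_x$, agent $h$ follows the other members of $H$, and every agent other than $h$ follows $h$.*

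### 6.3 Size of the Core

Fix $p_0$ and let $n\to\infty$. Let the engagement levels be independent draws from a continuous distribution on $[1/p_0,\infty)$ with a power-law tail of index $\gamma>0$. By this we mean that

$$\lim_{t\to\infty}\frac{\Pr(a>t/K)}{\Pr(a>t)}=K^\gamma\qquad\text{for all }K>0.$$

The interests are arbitrary numbers in $[p_0,1]$. Fix a sequence $k_n\to\infty$ with $k_n=o(n)$. The *core* of a network is the set of agents with more than $k_n$ links, counting both directions. Let

$$Q=\{x:\ a_x>p_0^2a^*/4\}.$$

**Theorem 4.** *In this setting, $|Q|$ converges in distribution to the geometric law on $\{1,2,\dots\}$ with mean $(4/p_0^2)^\gamma$. With probability tending to one, the following hold.*

*(a) In every Nash equilibrium, the core is a nonempty subset of $Q$. All but at most $k_n$ agents follow exactly one agent, which lies in $Q$, and are followed by an agent in $Q$.*

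*(b) If interests are common, every nonempty subset of $Q$ is the core of some Nash equilibrium.*

For common interests, the probability that every equilibrium has at most $k$ core agents therefore tends to

$$1-(1-4^{-\gamma})^k .$$

For $\gamma=1$ and $k=6$ this is about $0.82$. In the limit, the number of possible core agents depends on the tail of the engagement distribution and not on the population.

### 6.4 Communities without a Core

Relaying can also support equilibria with no core and very small delays. The next example has some zero interests, so it lies outside Assumption 1.

**Theorem 5.** *For every sufficiently large $N$ there is a community of $n=N3^N$ agents, each with weight $16$ on $3^{N-2}$ agents and weight $0$ on the rest, with the following properties.*

*(a) There is a Nash equilibrium in which every agent follows three agents and has three followers, and all delays are $O((\log n)^{3/2}/\sqrt n)$.*

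*(b) Raise all weights of one agent $r$ to $14400$. The new game has exactly one Nash equilibrium, in which $r$ follows everybody and everybody else follows only $r$. All delays $d(z|y)$ with $z\notin\{r,y\}$ are then at least $1/120$. Every agent, including $r$ with its new weights, has strictly lower utility than in the network of (a).*

A single agent with high engagement and broad interests can thus displace a faster decentralized network.

## 7 Conclusions

For large communities with a linear cost of attention that satisfy Assumption 1, we obtained the following results.

a) **Emergence of the core.** A constant-factor gap in engagement forces a core-periphery structure in every equilibrium (Theorem 1).

b) **Membership of the core.** Up to $O(m^2)$ links, the collection of content obeys a quarter rule, and the constant is sharp (Theorems 2 and 3).

c) **Size of the core.** Under power-law engagement the core is bounded in probability. For common interests, the largest core size has an explicit limit law (Theorem 4).

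The constants $1000$ and $10^6$ are not optimized, so the results should be read as asymptotic. We have not proved existence in general for $p_0\le1/4$, and our proofs do not cover hard rate budgets. We also do not know whether large communities of identical agents with common interests have equilibria without a core.

## A PROOF OF THEOREM 1

We first show that an agent with much larger weights than $y$ must be better informed than $y$ about the content on each link of $y$. This forces $y$ to have one dominant link. We then show that the dominant link leads to a highly engaged agent, and finally that $y$ has no other link.

Fix a Nash equilibrium. Lemmas 1–3 hold for arbitrary nonnegative weights. Write $q(z|y)=e^{-d(z|y)}$, so that $q(y|y)=1$.

For each $y$, fix a shortest-path tree rooted at $y$ that spans the agents reachable from $y$. The *bundle* of a link $y\to x$ is the set of agents whose tree path starts with that link. It contains $x$, and its members satisfy $q(z|y)=e^{-1/\mu(x|y)}q(z|x)$.

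To bound the utility of a deviation from below, we name a path to each agent. Agents that are not mentioned keep their tree paths. We use $e^u\ge1+u$ throughout.

**Lemma 1.**

*(a) A link of $y$ with rate $\mu$ and bundle $S$ satisfies $\mu^2=\sum_{z\in S}w(z|y)q(z|y)$ and $\mu\ge1$.*

*(b) Let $r,x\in C$, $B\subseteq C$ and $\lambda,\nu>0$. Let $v\ge0$ be a function on $B$ with $\lambda^2v(z)\le w(z|r)$ for $z\ne r$. Then*

$$\sum_{z\in B}v(z)q(z|r)\ge e^{-1/\nu}\sum_{z\in B}v(z)q(z|x)-\nu/\lambda^2 .$$

*(c) If $w(z|r)>0$, then $q(z|r)\ge1-2/\sqrt{w(z|r)}$.*

*(d) Suppose that the set $B$ in (b) lies in the bundle of a link of $y$ with rate $\mu$, and let $V=\sum_{z\in B}v(z)q(z|y)$. Then*

$$\sum_{z\in B}v(z)\,[q(z|r)-q(z|y)]\ge V\Big(\frac1\mu-\frac1\nu\Big)-\frac{\nu}{\lambda^2}.\tag{1}$$

*Proof.* (a) Let $s$ denote the sum. Changing the rate to $\mu'$ changes $U(y)$ by at least $s(e^{1/\mu-1/\mu'}-1)-(\mu'-\mu)$. This expression is never positive and vanishes at $\mu'=\mu$. Its derivative there is therefore zero, which gives $s=\mu^2$. Letting $\mu'\to0$ gives $\mu\le s$, so $\mu\ge1$.

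(b) The claim is trivial for $x=r$. Otherwise, $r$ does not gain by raising its rate to $x$ by $\nu$, so

$$\sum_{z\ne r}w(z|r)\,\big[e^{-1/\nu}q(z|x)-q(z|r)\big]_+\le\nu .$$

Now use $v\le w(\cdot|r)/\lambda^2$, and note that the difference in brackets is negative for $z=r$.

(c) Apply (b) with $x=z$, $B=\{z\}$, $\lambda=1$, $v(z)=w(z|r)$ and $\nu=\sqrt{w(z|r)}$.

(d) Apply (b) with $x$ the end of the link, for which $\sum_Bv(z)q(z|x)=e^{1/\mu}V$. ∎

For $\lambda>2$ put $\theta=1-2/\lambda$. A link of $y$ is *$\lambda$-dominated* by $r\ne y$ if $w(z|r)\ge\lambda^2w(z|y)$ for all $z\ne r$ in its bundle. Agent $y$ is *$\lambda$-dominated* by $r$ if this inequality holds for all $z\notin\{y,r\}$.

Agent $y$ cannot simply replace a dominated link by a link to $r$, because $r$ may itself receive content through that link. The next lemma bounds this dependence.

**Lemma 2.** *Let a link of $y$ with rate $\mu$ and bundle $S$ be $\lambda$-dominated by $r$. Put*

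$$T=\{z\in S: q(z|r)\le q(z|y)\},\qquad t=\sum_{z\in T}w(z|y)q(z|y).$$

*(a) We have $\sqrt t\le2\mu/\lambda$.*

*(b) We have $\sum_{z\in S\setminus T}w(z|y)q(z|r)\ge\mu^2-t+\theta\mu$. Shortest paths from $r$ to $S\setminus T$ avoid $y$.*

*(c) If $y$ lowers the rate of the link to $\sqrt t$, then its value from $T$, minus the new rate, is at least*

$$t+t/\mu-2\sqrt t\ \ge\ t-\mu+\theta^2\mu .$$

*Proof.* We use (1) with $v=w(\cdot|y)$. Taking $B=T$ and $\nu=2\mu$ gives $0\ge t/(2\mu)-2\mu/\lambda^2$, which is (a).

Taking $B=S$ and $\nu=\lambda\mu$ gives $\sum_Sw(z|y)[q(z|r)-q(z|y)]\ge\theta\mu$. The terms in $T$ are nonpositive, and removing them gives the inequality in (b). If a shortest path from $r$ to $z\in S$ passes through $y$, then $z\in T$.

For (c), the value from $T$ is at least $te^{1/\mu-1/\sqrt t}\ge t+t/\mu-\sqrt t$ when $t>0$. The last bound is trivial when $t=0$. Finally,

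$$t/\mu-2\sqrt t=-\mu+(\mu-\sqrt t)^2/\mu,$$

and $\mu-\sqrt t\ge\theta\mu$ by (a). ∎

**Lemma 3.**

*(a) Consider any set of links of $y$ that are $\lambda$-dominated by the same agent $r$. Let $A$ be the sum of their rates and $s$ the sum of their squared rates. Then*

$$(\theta+\theta^2)A\le2\sqrt{s+A}.$$

*(b) If $y$ follows $r$, and another link of $y$ with rate $\mu$ is $\lambda$-dominated by $r$, then $(\theta+\theta^2)\,\mu(r|y)\le\mu+\theta$.*

*Proof.* (a) We may assume that the set is nonempty. Let $X$ be the sum of $\mu^2-t+\theta\mu$ over its links, so that $0<X\le s+A$. Let $y$ lower each of these links to its rate $\sqrt t$, and then raise its rate to $r$ by $\sqrt X$. Route the sets $S\setminus T$ through $r$.

By Lemma 2(b), these sets yield at least $Xe^{-1/\sqrt X}\ge X-\sqrt X$. Before the deviation, the bundles yielded $s-A$ net of rates. By Lemma 2(c), they now yield, net of rates, at least

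$$\sum(t-\mu+\theta^2\mu)+X-2\sqrt X=s-A+(\theta+\theta^2)A-2\sqrt X .$$

The deviation is not profitable, which proves (a).

(b) Lower the one link to $\sqrt t$, and route $S\setminus T$ through the existing link to $r$. The same computation shows a gain of at least $(\theta+\theta^2)\mu-X/\mu(r|y)$, where $X\le\mu(\mu+\theta)$. ∎

Let $W_y=\sum_{z\ne y}w(z|y)$.

**Lemma 4.** *Suppose that all nonzero weights are at least $1$, and that $W_y\ge10^6\max_zw(z|y)>0$ for every agent $y$. Let $y$ be $\lambda$-dominated by $r$, with $\lambda\ge30$. Then $y$ has a link. Let $y\to x$ be a link with the largest rate $\mu$.*

*(a) We have $\mu^2\ge\frac34W_y$, and all other links of $y$ have rate at most $\mu/4$.*

*(b) If $x\ne r$ and $x$ is $10$-dominated by $r$, then $W_x>\lambda^2W_y/108$.*

*(c) If $y$ is $3$-dominated by $x$, then $y$ has no other link.*

*Proof.* (a) Let $A$ and $s$ be the sums of all rates and all squared rates of $y$. By Lemma 1(c), $q(z|r)\ge14/15$ whenever $w(z|y)>0$. Apply Lemma 1(b) to agent $y$ following $r$ at rate $\sqrt{W_y}$. Together with Lemma 1(a), this gives

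$$s\ge\tfrac{14}{15}W_y-2\sqrt{W_y}\ge0.93\,W_y .$$

In particular, $y$ has a link and $\sqrt s>900$.

Agent $y$ is $30$-dominated by $r$, so Lemma 3(a) with $\theta=14/15$ gives $1.804A\le2\sqrt s+A/\sqrt s$. Hence $A\le\sqrt s/0.9$ and $\mu\ge s/A\ge0.9\sqrt s$. It follows that $\mu^2\ge\frac34W_y$ and $A-\mu\le0.212\sqrt s\le\mu/4$. We also obtain $\mu>866$ and $\sqrt{w(x|y)}\le0.0012\mu$.

(b) Let $S,T,t$ be as in Lemma 2 for the link $y\to x$. We bound

$$G=\sum_{z\in S}w(z|y)\,[q(z|r)-q(z|x)]$$

from both sides.

Let $y$ lower its rate to $x$ to $\sqrt t$, raise its rate to $r$ by $\mu$, and route $S\setminus T$ through $r$. By Lemma 2, its gain is at least

$$e^{-1/\mu}\sum_{z\in S\setminus T}w(z|y)\,[q(z|r)-q(z|x)]-2\sqrt t .$$

On $T$ we have $q(z|r)\le q(z|y)\le q(z|x)$, so this sum is at least $G$. Therefore

$$G\le2e^{1/\mu}\sqrt t\le4.01\,\mu/\lambda.\tag{2}$$

Next, let $\mu_i$ and $S_i$ be the rates and bundles of the links of $x$. By Lemma 1(a), $\sum_i\mu_i^2\le W_x$. Lemma 3(a) with $\theta=0.8$ and $\sqrt{W_x}\ge1000$ gives $\sum_i\mu_i\le1.4\sqrt{W_x}$.

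The sets $S\cap S_i$ partition $S\setminus\{x\}$. Put $V_i=\sum_{z\in S\cap S_i}w(z|y)q(z|x)$. Then

$$\sum_iV_i\ge\mu^2-w(x|y)\ge0.999\mu^2 .$$

Apply (1) to the $i$-th link of $x$, with $B=S\cap S_i$, $v=w(\cdot|y)$ and $\nu=2\mu_i$. This shows that $S\cap S_i$ contributes at least $V_i/(2\mu_i)-2\mu_i/\lambda^2$ to $G$. By Lemma 1(c), the term $z=x$ contributes at least $-2\sqrt{w(x|y)}/\lambda$. With $\xi=\sqrt{W_x}/(\lambda\mu)$, we obtain

$$G\ge\frac\mu\lambda\Big(\frac{0.499}{\xi}-2.8\,\xi-0.003\Big).$$

For $\xi\le1/9$ the bracket exceeds $4.1$, contrary to (2). Hence $W_x>\lambda^2\mu^2/81\ge\lambda^2W_y/108$.

(c) If $y$ had another link, then part (a) and Lemma 3(b), with dominating agent $x$ and $\theta=1/3$, would give $\frac49\mu\le\frac14\mu+\frac13$. This contradicts $\mu>866$. ∎

**Proof of Theorem 1.** Assumption 1 implies the conditions on the weights in Lemma 4. Let $a_r=a^*$, and let $y$ be a periphery agent. Then $y$ is $\lambda$-dominated by $r$, with $\lambda^2=p_0a^*/a_y\ge1000$. Let $y\to x$ be a link of $y$ with the largest rate. We claim that

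$$a_x>p_0^2a^*/108.\tag{3}$$

If $a_x>p_0a^*/100$, this is immediate. Otherwise $x$ is $10$-dominated by $r$, and Lemma 4(b) gives

$$a_x(n-1)\ge W_x>\lambda^2p_0a_y(n-1)/108,$$

which is (3).

By (3), $x$ is a candidate and $p_0a_x\ge9a_y$. Thus $y$ is $3$-dominated by $x$, and by Lemma 4(c) it follows only $x$.

Finally, $w(z|r)\ge1000$ for all $z\ne r$, so $r$ reaches every agent by Lemma 1(c). Each periphery agent therefore has a follower. This follower is a candidate, because periphery agents follow only candidates. ∎

## B PROOF OF THEOREM 2

In parts (a) and (c), let $\lambda^2=4/(1-\varepsilon)$, so that $\theta=1-\sqrt{1-\varepsilon}\ge\varepsilon/2$. All rates are at least $1$, so $A\le s$ in Lemma 3(a). For a set of links as in that lemma, with largest rate $\mu_{\max}$, we get

$$\theta^2A^2\le8s\le8A\mu_{\max}.\tag{4}$$

By Lemma 1(a) and (c), the rate $\mu$ of any link $x\to z$ satisfies, with $w=w(z|x)$,

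$$\mu^2\ge\max\{1,\ w-2\sqrt w\}\ge w/6\ge p_0a_x/6.\tag{5}$$

**Part (a).** The bundles of a candidate $x$ are disjoint, so at most $m$ of them contain a candidate. This accounts for at most $m^2$ links in total.

Every other link $x\to z$ ends at a periphery agent. Its bundle is $\{z\}$, because the only link of $z$ leads to a candidate. Suppose that such a link has $w(z|x)\le(1-\varepsilon)w^*(z)/4$, and let $r$ attain $w^*(z)$. Since $z$ is a periphery agent, $w^*(z)\ge p_0a^*$. Hence $r$ is a candidate, and the link is $\lambda$-dominated by $r$.

Fix the pair $(x,r)$. The links in question have rates between $\sqrt{p_0a_x/6}$ and $\sqrt{a_x}$. By (4), their number is at most

$$8\theta^{-2}\sqrt{6/p_0}\le79/(\varepsilon^2\sqrt{p_0}).$$

Summing over the at most $m^2$ pairs proves (a).

**Part (b).** Let $a_r=a^*$. Suppose that $x$ has two periphery followers. One of them, say $y$, is not the parent of $x$ in the tree of $r$. Since $y$ follows only $x$, it is a leaf of that tree. So $y$ can move its link from $x$ to $r$, at the same rate, without affecting the tree paths of $r$. This is not profitable, and therefore

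$$\sum_{z\ne y}p(z|y)\,[q(z|r)-q(z|x)]\le0.\tag{6}$$

The proof of Theorem 1 gives $p_0a_x\ge9$. By Lemma 1(c), $q(z|x)\ge1/3$ for all $z$. Hence the bundles $S_i$ of $x$ partition $C\setminus\{x\}$, and the corresponding rates satisfy

$$\sum_i\mu_i\ge\Big(\sum_i\mu_i^2\Big)^{1/2}\ge\sqrt{p_0a_x(n-1)/3}.$$

Put $v(z)=p(z|y)$ for $z\ne y$, and $v(y)=1$. Then $\sum_{S_i}v(z)q(z|x)\ge p_0\mu_i^2/a_x$. Apply (1) with $\lambda^2=p_0a^*$ and $\nu=2\mu_i$, and sum over $i$:

$$\sum_{z\ne x}v(z)[q(z|r)-q(z|x)]\ \ge\ \sum_i\mu_i\Big(\frac{p_0}{2a_x}-\frac2{p_0a^*}\Big)\ \ge\ \frac{\varepsilon p_0^2\sqrt{(n-1)/12}}{\sqrt{p_0a_x}}\ >\ \frac4{\sqrt{p_0a_x}} .$$

The sum in (6) is obtained from this one by removing the term $z=y$ and adding the term $z=x$. By Lemma 1(c), each change lowers the sum by at most $2/\sqrt{p_0a_x}$. The sum in (6) is thus positive, a contradiction.

**Part (c).** Agent $x$ is $\lambda$-dominated by an agent of engagement $a^*$. Order its rates as $\mu_1\ge\dots\ge\mu_k$, and let $A_i=\sum_{j\ge i}\mu_j$. Inequality (4) gives

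$$A_1\le\sqrt{8a_xn}/\theta,\qquad A_{i+1}\le(1-\theta^2/8)A_i .$$

By (5), $A_k\ge\sqrt{p_0a_x/6}$. Hence $k-1\le4\theta^{-2}\ln(48n/(p_0\theta^2))$, and (c) follows from $\theta\ge\varepsilon/2$. ∎

## C PROOF OF THEOREM 3 AND PROPOSITION 1

We first give a condition that excludes all deviations of an agent. We then choose the rates and verify the condition.

### C.1 A Condition for Best Responses

For $V\ge0$ define

$$\varphi(V)=\sup_{\nu>0}\,(Ve^{-1/\nu}-\nu),\qquad\psi(V)=V-\varphi(V).$$

The function $\varphi$ is convex, nondecreasing and $1$-Lipschitz, with $\varphi(0)=0$. Hence $\psi$ is concave and nondecreasing, and

$$\varphi(V)\le V\varphi(V')/V'\qquad\text{for }0\le V\le V',\ V'>0.\tag{7}$$

The bounds $1/(1+\nu)\le1-e^{-1/\nu}\le1/\nu$ give

$$2\sqrt V-1\le\psi(V)\le2\sqrt V.\tag{8}$$

In particular, $\psi(V)\ge\sqrt V/2$ for $V\ge1/2$. For $V>e$, the supremum is attained at the unique $\rho=\rho(V)>1$ with $\rho^2e^{1/\rho}=V$. We have $\varphi(V)=\rho^2-\rho$, $\rho\le\sqrt V$, and $\rho/\sqrt V\to1$ as $V\to\infty$.

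Fix a network and an agent $y$. Let $d'$ denote delays after $y$ is deleted. For $x\ne y$ and $S\subseteq C\setminus\{y\}$, put

$$V(x,S)=\sum_{z\in S}w(z|y)e^{-d'(z|x)}.$$

For a function $\pi$ on agents, $\pi(S)$ denotes its sum over $S$.

**Lemma 5.** *Suppose that $\pi\ge0$ satisfies $\pi(C\setminus\{y\})\le U(y)$, and*

$$\varphi(V(x,S))\le\pi(S)\qquad\text{for all }x,S.\tag{9}$$

*Then the rates of $y$ are a best response.*

*Proof.* Consider any rates $\nu_i>0$ of $y$ to agents $x_i$, and let $S_i$ be the resulting bundles. The utility is

$$\sum_i\big(e^{-1/\nu_i}V(x_i,S_i)-\nu_i\big)\le\sum_i\pi(S_i)\le U(y).\qquad∎$$

When checking (9), we may discard members of $S$ that contribute zero to $V(x,S)$.

### C.2 Choice of Rates

All asymptotic notation below refers to $L\to\infty$, uniformly for fixed $p_0$ and $\varepsilon$.

For each $x\in H$, the hypothesis applies to at least two agents $z$, and one of them has $w^*(z)\ge p_0a^*$. Hence $a_x\ge p_0a^*/4$. All weights of members of $H$, and all $w^*(z)$ with $z\ne h$, therefore lie in $[p_0^2a^*/4,\ a^*]$.

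The links that do not end at $h$ form a tree rooted at $h$. Let $D(x)$ consist of $x$ and its descendants. For $x\ne h$ we have $|D(x)|=o(n)$. For $z\in D(x)$, let $g(z|x)=e^{-l}$, where $l$ is the length of the tree path from $x$ to $z$.

Working upward from the leaves, give the link from $y$ to its child $x$ the rate $\rho(V_{yx})$. Then give each link $y\to h$ the rate $\rho(V_y)$. Here

$$V_{yx}=\sum_{z\in D(x)}w(z|y)g(z|x),\qquad V_y=\sum_{z\notin D(y)}w(z|y)g(z|h).$$

All values of $g$ are $1-o(1)$, and $V_y\ge(1-o(1))p_0a_yn$.

For $x\ne h$, let $\Omega_x=\sum_{z\in D(x)}w^*(z)$. Then

$$\frac1{g(x|h)}-1\le\frac{2+o(1)}{\sqrt{(1+\varepsilon)\Omega_x}}.\tag{10}$$

Indeed, the hypothesis on the weights gives this bound for the length of the last link on the tree path. If there is an earlier link, its length is $O(1/\sqrt{La^*})=o(1/\sqrt{\Omega_x})$.

Every link into $h$ has rate at most $\sqrt{a^*n}$. It therefore multiplies the value of content by at most $1-\tau$, where $\tau=1/(2\sqrt{a^*n})$.

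Now fix $y$ and define $\pi$ as follows. If $x$ is a child of $y$ and $z\in D(x)$, put

$$\pi(z)=w(z|y)g(z|x)\,\varphi(V_{yx})/V_{yx}.$$

If $z\notin D(y)$, put $\pi(z)=(1-\sigma)u(z)$, where

$$u(z)=w(z|y)g(z|h),\qquad\sigma=\psi(V_y)/V_y\le2/\sqrt{V_y}.$$

The total of $\pi$ is the utility that $y$ obtains along these routes, so it is at most $U(y)$.

### C.3 Verification of (9)

*Case 1: $x=h$, or $y=h$ and $x$ is a child of $h$.* After $y$ is deleted, $x$ reaches exactly the agents counted in $V_y$ or $V_{hx}$, respectively, and it reaches them along the tree. So (9) follows from (7).

*Case 2: $y\ne h$, $x\ne h$ and $x\notin D(y)$.* We may assume that $S$ is disjoint from $D(y)$. Let $S_1=S\cap D(x)$ and $S_2=S\setminus D(x)$. A path from $x$ to $S_2$ uses a link into $h$. Hence

$$V(x,S)\le u(S)+G_1-G_2,\qquad G_1=\Big(\frac1{g(x|h)}-1\Big)u(S_1),\quad G_2=\tau u(S_2).$$

If $G_1\le G_2$, then (9) follows from (7).

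Suppose that $G_1>G_2$. By (10), $G_1=O(a_y\sqrt{|D(x)|/a^*})$, and so $u(S_2)=O(a_y\sqrt{n|D(x)|})$. It follows that $u(S)=o(V_y)$. Since $S$ is nonempty, $u(S)\ge1/2$. Therefore

$$\sigma u(S)=o\big(\sqrt{u(S)}\big)=o\big(\psi(u(S))\big).$$

Moreover, $u(S_1)\le\Omega_x$. Concavity of $\psi$ and (8) give

$$\psi(u(S))\ge u(S_1)\,\psi(\Omega_x)/\Omega_x=(2-o(1))\,u(S_1)/\sqrt{\Omega_x}.$$

By (10), $G_1\le((1+\varepsilon)^{-1/2}+o(1))\,\psi(u(S))$. For large $L$ we conclude that

$$\varphi(V(x,S))\le u(S)-\psi(u(S))+G_1\le(1-\sigma)u(S)=\pi(S).$$

*Case 3: $y\in H\setminus\{h\}$ and $x\in B_y$.* Let $w=w(x|y)$, so that $\pi(x)=\varphi(w)$. We may assume that $S\cap D(y)\subseteq\{x\}$. If $x\notin S$, use (7). If $S=\{x\}$, then (9) holds with equality. Otherwise let $U=u(S\setminus\{x\})$, so that

$$V(x,S)\le w+(1-\tau)U,\qquad\pi(S)=\varphi(w)+(1-\sigma)U .$$

If $\tau U\ge2\psi(w)$, then the Lipschitz property, (7) and $\sigma\le1/2$ give

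$$\varphi(V(x,S))\le w+(1-\sigma)(1-\tau)U\le\pi(S).$$

If $\tau U<2\psi(w)$, then $U\le8a^*\sqrt n=o(V_y)$, and so $\sigma U=o(\sqrt U)$. Also $U\ge p_0w/2\to\infty$. By (8),

$$\psi(w+U)-\psi(w)\ge\frac U{\sqrt{w+U}}-1\ge\sqrt{p_0U/3}-1\ge\sigma U .$$

This says that $\varphi(w+U)\le\pi(S)$, which gives (9).

*Case 4: $y=h$ and $x\in B_j$ with $j\ne h$.* After $h$ is deleted, $x$ reaches only itself, so take $S=\{x\}$. Let $w=w(x|h)$. Since $w(x|j)\ge(1+\varepsilon)w/4$ and $V_{hj}/w\to\infty$, we have

$$\pi(x)\ge w-\frac w{\rho(w(x|j))}-\frac{2w}{\sqrt{V_{hj}}}\ge w-\Big(\frac2{\sqrt{1+\varepsilon}}+o(1)\Big)\sqrt w\ge\varphi(w).$$

These cases cover all pairs $(y,x)$, and Theorem 3 follows from Lemma 5. ∎

For Proposition 1, take $\varepsilon=4p_0-1$ and $H=\{h\}$ with $a_h=a^*$. Then $w(z|h)\ge p_0a^*\ge(1+\varepsilon)w^*(z)/4$, so Theorem 3 applies. ∎

## D PROOF OF THEOREM 4

We begin with a standard extreme-value computation. For $K>1$, let $N_K$ be the number of agents with $a_x>a^*/K$. Let $\bar F$ be the tail of the distribution. Given $a^*$, the variable $N_K-1$ is binomial with $n-1$ trials and success probability

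$$\frac{\bar F(a^*/K)-\bar F(a^*)}{1-\bar F(a^*)} .$$

We have $a^*\to\infty$, and $n\bar F(a^*)$ converges in distribution to a standard exponential variable $E$. So $N_K-1$ converges to a Poisson variable with random mean $(K^\gamma-1)E$. Integrating over $E$ gives

$$\Pr(N_K=k)\to K^{-\gamma}(1-K^{-\gamma})^{k-1}.$$

The choice $K=1000/p_0^3$ shows that $m$ is bounded in probability. From now on let $K=4/p_0^2$, which gives the limit law of $|Q|$.

By the same computation, the limiting probability that some agent has $Ka_x/a^*\in[1-\varepsilon,1+\varepsilon]$ is at most

$$K^\gamma\big((1-\varepsilon)^{-\gamma}-(1+\varepsilon)^{-\gamma}\big).$$

Given $\delta>0$, we can therefore choose $\varepsilon\in(0,1)$ and $M$ such that the following event has probability at least $1-\delta$ for all large $n$: no agent lies in this window, $m\le M$, and $a^*\ge L$. Here $L\ge2$ is the constant of Theorem 3. It suffices to prove (a) and (b) on this event for large $n$.

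(a) Let $R=80M^2/(\varepsilon^2\sqrt{p_0})$. By Theorem 1, a periphery agent has at most $M+1$ links.

A candidate $x\notin Q$ has $a_x\le(1-\varepsilon)p_0^2a^*/4$. For every periphery agent $z$ we have $w^*(z)\ge p_0a^*$, so all links that start at $x$ are among the at most $R$ exceptions in Theorem 2(a). By Theorem 2(b), $x$ has at most $M+1$ followers. Since $k_n\to\infty$, the core lies in $Q$. It is nonempty because some candidate has at least $(n-M)/M>k_n$ followers.

At most $M$ periphery agents follow an agent outside $Q$, and at most $R$ have a follower outside $Q$. Together with Theorem 1, this proves the second statement of (a), with at most $2M+R\le k_n$ exceptions.

(b) Let $H$ be a nonempty subset of $Q$, and choose $h\in H$. Each $x\in H$ satisfies $w(z|x)=a_x\ge(1+\varepsilon)w^*(z)/4$ for all $z\ne x$. Assign $\lfloor n/(LM)\rfloor$ agents of $C\setminus H$ to each member of $H\setminus\{h\}$, and assign the rest to $h$. In the equilibrium given by Theorem 3, the members of $H$ have more than $k_n$ links, and all other agents have two. ∎

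## E PROOF OF THEOREM 5

### E.1 The Equilibrium without a Core

We use the wrapped butterfly network. The agents are the pairs $(i,\omega)$ with $i\in\mathbb Z_N$ and $\omega\in\{0,1,2\}^{\mathbb Z_N}$. We call $i$ the layer. Agent $(i,\omega)$ follows the three agents $(i+1,\omega')$ for which $\omega'$ agrees with $\omega$ outside coordinate $i$.

For $k\le N$, the walks of $k$ links from an agent end at $3^k$ distinct agents. Every agent reaches every other within $2N$ links.

Let $\ell=N-2$. Agent $y$ has weight $16$ on the set $I_y$ of endpoints of its walks of $\ell$ links. Give all links the rate $\mu$, the larger solution of

$$\mu^2=16\cdot3^{\ell-1}e^{-\ell/\mu}.$$

As $N\to\infty$, we have $\mu\sim4\cdot3^{(\ell-1)/2}$. This gives the stated bound on delays. Also $U(y)=3(\mu^2-\mu)$.

We apply Lemma 5 with $\pi=0$ outside $I_y$ and

$$\pi(z)=\frac{\mu^2-\mu}{3^{\ell-1}}=16e^{-\ell/\mu}\Big(1-\frac1\mu\Big),\qquad z\in I_y .$$

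Fix $x\ne y$. Let $k\in\{0,\dots,N-1\}$ be the number of layers from $x$ forward to $I_y$, and let $k'=\min\{k,\ell\}$. At most $3^{k'}$ members of $I_y$ are $k$ links away from $x$. The others are at least $N=\ell+2$ links away.

Each of these others contributes at most $16e^{-(\ell+2)/\mu}\le\pi(z)$ to $V(x,S)$. Since $\varphi$ is $1$-Lipschitz, they can be discarded. Put $j=\ell-1-k'$, so that $-1\le j\le\ell-1$. By (7), it remains to show that

$$\varphi(V_j)\le3^{-j}(\mu^2-\mu),\qquad\text{where}\quad V_j=16\cdot3^{k'}e^{-k'/\mu}=3^{-j}\mu^2e^{(j+1)/\mu}.\tag{11}$$

For $j=0$ we have $\rho(V_0)=\mu$, and (11) holds with equality.

For $j\ne0$, let $b=3^{-j/2}\mu\ge4-o(1)$. For these $j$ we have $(j+2)3^{-j/2}\le\sqrt3$. Hence, uniformly in $j$,

$$V_j-3^{-j}(\mu^2-\mu)=(1+o(1))(j+2)3^{-j}\mu\le(\sqrt3+o(1))\,b .$$

By (8), $\psi(V_j)\ge2b-1$. Since $4(2-\sqrt3)>1$, inequality (11) holds for large $N$. This proves (a).

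### E.2 The Equilibrium with a Core

For large $N$, the new weights satisfy the conditions of Lemma 4. Every $y\ne r$ is $30$-dominated by $r$, and all these agents have the same $W_y$.

Consider any equilibrium. By Lemma 4(b), a link of $y\ne r$ with the largest rate leads to $r$. By Lemma 4(c), it is the only link of $y$. By Lemma 1(c), $r$ reaches every agent, so it follows every agent. Lemma 1(a) now determines the rates:

$$\mu(z|r)=\rho(14400)\in(119,120),\qquad\mu(r|y)=\rho(V_y),\quad V_y=\sum_{z\ne y}w(z|y)q(z|r).$$

So there is at most one equilibrium.

To see that this network is an equilibrium, define $\pi$, $u$ and $\sigma$ as in Appendix C, with $H=\{r\}$. Only Cases 1 and 2 occur, and Case 1 is unchanged.

In Case 2, we may take $S\subseteq I_y$ and $\tau=1/(8\cdot3^{\ell/2})$, and we have $G_1\le16/119$. If $G_1\le G_2$, then (7) applies. Otherwise $15\le u(S)=O(3^{\ell/2})=o(V_y)$. Then $G_1\le\psi(u(S))/2$ and $\sigma u(S)=o(\psi(u(S)))$, which gives (9) as before.

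Every path to an agent $z\ne r$ ends with the link $r\to z$, whose length exceeds $1/120$. An agent $y\ne r$ therefore has utility at most $16(1+3^\ell e^{-1/120})$, compared with $(1-o(1))\,16\cdot3^\ell$ in the butterfly. Agent $r$ has utility at most $14400(n-1)e^{-1/120}$, compared with $(1-o(1))\,14400(n-1)$ in the butterfly. This proves (b). ∎
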